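# The Endpoint of Optimization by Gaussian Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation minimizes a nonconvex function by following a minimizer of its Gaussian blur while the blur is removed. Guarantees for the method concern the point where this path ends. When the minimizers of the objective are not isolated, however, it is unclear that the path ends anywhere. Here we prove that it does for every real-analytic objective under a mild growth bound. A bounded path of isolated stationary points makes finitely many downward jumps, and then approaches a single point with finite length and a limiting direction. The smoothed objective also satisfies the Łojasiewicz inequality down to zero smoothing, where it is generally not analytic. Unlike the convergence of gradient descent, the convergence of the path is a global phenomenon: it can fail for a smooth objective that equals a polynomial around the entire path. The proofs draw on Laplace transforms, complex analysis and real algebraic geometry.

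## 1 Introduction

Smoothing is one of the oldest remedies for nonconvexity, with uses ranging from visual reconstruction (Blake and Zisserman 1987) to molecular conformation (Wu 1996). In ***Gaussian continuation***, an objective $f$ is convolved with a Gaussian of width $\sigma$, and a minimizer $\mathbf x(\sigma)$ of the result $g(\,\cdot\,;\sigma)$ is followed as $\sigma$ decreases. Mobahi and Fisher (2015) bound the objective value at the endpoint $\mathbf x(0)$. They assume that the path exists, and note that this holds if the Hessian along it is nonsingular at every scale, including $\sigma=0$.

The condition at $\sigma=0$ is restrictive. It fails at every non-isolated minimizer, and such minimizers are typical of models with more parameters than data. Smoothing can make the Hessian nonsingular for each $\sigma>0$, but the force that holds the path in place along a valley of minimizers vanishes with $\sigma$. This raises a question that precedes any bound on the endpoint: ***does the continuation path have an endpoint at all?*** For gradient flow, the corresponding question is answered by the theorem of Łojasiewicz (1984) on analytic functions. To our knowledge, it has not been asked for Gaussian continuation.

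We answer it for real-analytic objectives. In brief (Theorem 7 gives the full statement), a bounded path of isolated stationary points is either constant for small $\sigma$, or satisfies

$$\mathbf x(\sigma)=\mathbf x(0)+\sigma^{q}\big(\mathbf v+o(1)\big),\qquad \dot{\mathbf x}(\sigma)=\sigma^{q-1}\big(q\mathbf v+o(1)\big),\tag{1}$$

for some $\mathbf v\neq\mathbf 0$ and rational $q>0$. Nothing is assumed about the stationary points of $f$ itself. For coercive $f$, the whole set of global minimizers of $g$ converges, with no isolation hypothesis. Theorem 9 adds the Łojasiewicz inequality for $g$, jointly in $(\mathbf x,\sigma)$, at $\sigma=0$.

The difficulty is that $g$ need not be analytic at $\sigma=0$. For $f(x)=1/(1+x^2)$, the Taylor series of $g(0;\sigma)$ is $\sum_j(-1)^j(2j-1)!!\,\sigma^{2j}$, which diverges. Moreover, distant parts of $f$ contribute terms of size $e^{-c/\sigma^2}$ that this series does not see. Proposition 10 shows that such terms can keep the path oscillating forever. Our task is to show that ***global*** analyticity prevents this.

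These results concern the existence of the endpoint and the manner of approach. They do not assert that continuation finds a global minimizer.

We write $\triangleq$ for definitions, bold letters for vectors, and $k_\sigma$ for the density of $N(\mathbf 0,\sigma^2I)$. The operators $\nabla$, $\nabla^2$ and $\Delta$ act on $\mathbf x$, and a dot denotes the derivative in $\sigma$. We also use the scale variables $t\triangleq2\sigma^2$ and $\lambda\triangleq1/t$.

## 2 Convergence of Continuation

Existing analyses avoid the question in different ways. Wu (1996) works with nonsingular Hessians. Hazan, Levy, and Shalev-Shwartz (2016) assume that minimizers at consecutive scales are close. Iwakiri et al. (2022) and Starnes, Dereventsov, and Webster (2023) obtain iterates with small gradients, which does not give convergence to one point. The closest result is that of Jo (2026), who proves convergence and power laws for the Hessian. That work permits nonsmooth $f$, but requires a unique global minimizer with local profile $\sum_i|x_i|^a$.

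For polynomials and Gaussian radial basis functions, $g$ extends analytically across $\sigma=0$. The same holds whenever the optimization complexity of Mobahi and Fisher, with Gaussian stabilizer, is finite at $\sigma=0$. Classical semianalytic geometry (Łojasiewicz 1965) then applies, much as semialgebraic geometry does to central paths (Halická, de Klerk, and Roos 2002). Smooth counterexamples for central paths appear in (Bolte and Pauwels 2022).

Beyond this class, the series of $g$ is Borel summable if $f$ extends holomorphically, with suitable growth, to a complex cone around the real domain (Lutz, Miyake, and Schäfke 1999; Michalik 2006). Summable functions have a tame geometry (Tougeron 1994; van den Dries and Speissegger 2000). Simple objectives violate the cone condition, however. The poles of $1/(2+\sin x)$ meet every sector around the real axis, and those of $\tanh(x_1x_2)$ come arbitrarily close to $\mathbb R^2$. We borrow from these works the use of spherical means and of Weierstrass division in the analytic variables, but assume nothing about the size of the complex domain of $f$.

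We now fix the setting. Except in Proposition 10, we assume that

$$f:\mathbb R^d\to\mathbb R\text{ is real-analytic},\qquad |f(\mathbf x)|\le Ce^{C\|\mathbf x\|^2}\text{ on }\mathbb R^d.\tag{2}$$

The ***Gaussian homotopy*** is $g(\mathbf x;\sigma)\triangleq[f\star k_\sigma](\mathbf x)$ for $0<\sigma\le\sigma_{\max}$, where $2C\sigma_{\max}^2<1$.

A path may be interrupted when its minimizer disappears and local descent moves to a lower one. To allow for this, we define a ***run*** as a bounded map $\sigma\mapsto\mathbf x(\sigma)$ on $(0,\sigma_{\max}]$ with three properties. First, $\mathbf x(\sigma)$ is an isolated stationary point of $g(\,\cdot\,;\sigma)$. Second, the map is left-continuous, and its discontinuities, called jumps, can accumulate only at $0$. Third, the value drops at each jump $\tau$, that is,

$$g(\mathbf x(\tau);\tau)<\liminf_{\sigma\downarrow\tau}g(\mathbf x(\sigma);\sigma).$$

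Any bounded continuous stationary path with nonsingular Hessian for $\sigma>0$ is a run. For a path of nondegenerate minimizers and coercive $f$, boundedness is automatic, since the heat equation gives $\frac{d}{d\sigma}g(\mathbf x(\sigma);\sigma)=\sigma\Delta g\ge0$. Isolation is needed to speak of one path: for $f=(\|\mathbf x\|^2-1)^2$, one could slide freely around a sphere of minimizers.

We also consider the following discrete scheme, of the single-loop type studied by Iwakiri et al. (2022).

**Algorithm 1** Continuation with One Gradient Step per Scale

```
Input: exponent a, step size η, index k_0, point x_{k_0}.
for k = k_0, k_0 + 1, ... do
    σ_k = k^(-a)
    x_{k+1} = x_k - η ∇g(x_k; σ_k)
end for
```

## 3 Analysis

This section states the results, and the ***supplementary appendix*** proves them. We place $g$ in a ring of functions in which no nonzero element is exponentially small, and in which spatial variables can be eliminated one at a time.

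### 3.1 Admissible Functions

We work near a point of $\mathbb R^n$, taken as the origin, and let $\mathbf x$ and $\lambda$ be complex. Put $\kappa\triangleq\operatorname{Re}\lambda/|\lambda|$ and $e_R\triangleq e^{-R\operatorname{Re}\lambda}$. For $m\ge3$, define the decreasing families of domains

$$\Lambda_m\triangleq\Big\{\lambda:|\lambda|>m,\ \kappa>\frac1{\log^2|\lambda|}\Big\},\qquad \mathcal D_m\triangleq\Big\{(\mathbf x,\lambda):\lambda\in\Lambda_m,\ \|\mathbf x\|<\frac{\kappa^m}{m}\Big\}.$$

A ***symbol*** is a pair $\tilde H=(H_0,H_1)$ of real convergent power series $H_0(\mathbf x)$ and $H_1(\mathbf x,r)$ with the following property. For every $R>0$ there is $\delta>0$ such that $H_1$ extends holomorphically to $\{\|\mathbf x\|<\delta,\ \operatorname{dist}(r,[0,R])<\delta\}$. Its truncated Laplace transform is

$$L_R\tilde H\triangleq H_0(\mathbf x)+\int_0^RH_1(\mathbf x,r)\,e^{-\lambda r}\,dr.$$

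A function $H$ is ***admissible*** if it is holomorphic on some $\mathcal D_m$, is real at real points, and has a symbol $\tilde H$ such that

$$\text{for every }R>0,\qquad H-L_R\tilde H=O(e_R)\ \text{ on some }\mathcal D_{m(R)}.\tag{3}$$

The implied constant may depend on $R$. We identify functions that agree on some $\mathcal D_m$, and denote the resulting set by $\mathcal R_n$. We usually write its elements as $H(\mathbf x,t)$. Elements of $\mathcal R_0$ depend on the scale alone.

**Lemma 1** *$\mathcal R_n$ is a ring containing $t$ and all real convergent power series in $\mathbf x$. Admissibility is preserved by differentiation in $\mathbf x$ and by real linear substitutions in $\mathbf x$, which may change $n$. If $H\in\mathcal R_n$, then $(H-H_0)/t\in\mathcal R_n$, with symbol $(H_1(\,\cdot\,,0),\partial_rH_1)$. In particular, $H=H_0+O(|t|)$ on some $\mathcal D_m$.*

### 3.2 Gaussian Homotopy

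**Lemma 2** *Under (2), $g\in\mathcal R_d$ for every choice of origin.*

The symbol of $g$ is built from the means of $f$ over spheres of radius $\sqrt r$. Since all radii are needed, this is where global analyticity enters. The factor $\kappa^m$ in $\mathcal D_m$ keeps distant contributions small when $\mathbf x$ is complex.

### 3.3 Excluding Flat Terms

The next lemma shows that a function such as $e^{-1/t}$ is not admissible.

**Lemma 3** *Every nonzero $H\in\mathcal R_n$ equals $t^jF$ for some integer $j\ge0$ and some $F\in\mathcal R_n$ with $F_0\not\equiv0$.*

The proof applies the Phragmén–Lindelöf principle on a domain slightly smaller than a half-plane, a device taken from Ilyashenko (1991).

### 3.4 Eliminating One Variable

Write $\mathbf x=(\mathbf x',y)$. Call a monic polynomial in $\mathcal R_{n-1}[y]$ ***distinguished*** if its lower coefficients tend to zero as $(\mathbf x',t)\to0$.

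**Lemma 4 (Division)** *Suppose $F\in\mathcal R_n$ and $F_0(\mathbf 0,y)$ vanishes to finite order $k\ge0$ at $y=0$. Then every $H\in\mathcal R_n$ equals $QF+P$, where $Q\in\mathcal R_n$ and $P\in\mathcal R_{n-1}[y]$ has degree less than $k$. Consequently, $F$ is a unit times a distinguished polynomial of degree $k$.*

Lemmas 3 and 4 explain the shape of $\Lambda_m$. It is wide enough for the first. It also keeps the spatial radius $\kappa^m/m$ larger than any positive power of $|t|$ at small scales, which is used in the second.

### 3.5 Branches

Call a continuous real function of small $t>0$ ***integral*** if it is a root of a monic polynomial over $\mathcal R_0$. Integral functions form a ring. A continuous real root of a monic polynomial with integral coefficients is again integral.

**Lemma 5** *An integral function $u$ either vanishes for all small $t$, or satisfies $u=t^q(c+o(1))$ and $du/dt=t^{q-1}(qc+o(1))$, with $c\ne0$ and rational $q\ge0$.*

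A ***branch*** is a continuous curve $\boldsymbol\gamma(t)\to\mathbf 0$ in $\mathbb R^n$ such that $H(\boldsymbol\gamma(t),t)$ is integral for every $H\in\mathcal R_n$. A ***sign set*** is a set $\mathcal S$ of real pairs $(\mathbf x,t)$ with $t>0$ that is described near the origin by a finite Boolean combination of conditions $H>0$, with $H\in\mathcal R_n$. Its slice at scale $t$ is denoted by $\mathcal S_t$.

**Proposition 6** *Given a sign set $\mathcal S$ and $\epsilon>0$, there are $\delta>0$ and finitely many branches $\boldsymbol\gamma_i$ with the following property. For $0<t<\delta$, each $\boldsymbol\gamma_i(t)$ lies in $\mathcal S_t$, and every $\mathbf x\in\mathcal S_t$ with $\|\mathbf x\|<\delta$ is joined to some $\boldsymbol\gamma_i(t)$ by a path in $\mathcal S_t\cap\{\|\mathbf x\|<\epsilon\}$.*

### 3.6 Existence of the Endpoint

Call a curve of stationary points of $g$, defined for small $\sigma>0$, ***regular*** if it has two properties. First, it is constant or satisfies (1). Second, each eigenvalue of $\nabla^2g$ along it is identically zero or equals $\sigma^p(c+o(1))$, with $c\neq0$ and rational $p\ge0$. A regular curve has finite length near $\sigma=0$ and ends at a stationary point of $f$.

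**Theorem 7** *Let $f$ satisfy (2).*

*(i) For every compact $\mathcal K\subset\mathbb R^d$, there are $\sigma_0>0$ and finitely many regular curves $\boldsymbol\gamma_i$ such that, for $0<\sigma<\sigma_0$, every stationary point of $g(\,\cdot\,;\sigma)$ in $\mathcal K$ is joined to some $\boldsymbol\gamma_i(\sigma)$ by a path of stationary points of $g(\,\cdot\,;\sigma)$.*

*(ii) Every run has finitely many jumps and coincides with a regular curve for small $\sigma$.*

*(iii) If $f$ is coercive, then as $\sigma\to0$ the sets $\arg\min g(\,\cdot\,;\sigma)$ converge in Hausdorff distance to a compact set $\mathcal M_0\subseteq\arg\min f$. Each point of $\mathcal M_0$ is the endpoint of a regular curve of global minimizers.*

In particular, a Hessian that is nonsingular along a run can degenerate only at a polynomial rate. This makes the final stretch traceable by gradient steps.

**Corollary 8** *Suppose the Hessian along a run is positive definite for all small $\sigma$. Then for all small enough $a,\eta>0$ and all large enough $k_0$, Algorithm 1 converges to $\mathbf x(0)$ from every starting point in some ball around $\mathbf x(k_0^{-a})$.*

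**Example** Let $f(x,y)=y^2+x^2y^{2N}$, which is minimized on the whole line $y=0$. For every $\sigma>0$, the origin is the unique minimizer of $g$, and $g_{xx}=2(2N-1)!!\,\sigma^{2N}$ there. Hence the exponents in Theorem 7 cannot be bounded in terms of $d$.

### 3.7 Gradient Inequality at Zero Scale

One may also descend in $\mathbf x$ and $\sigma$ together. For this purpose, regard $g(\mathbf x;\sigma)=\mathbb E f(\mathbf x+\sigma\mathbf z)$, with $\mathbf z$ standard normal, as a smooth even function of $\sigma$. It is analytic for $\sigma\ne0$, where the classical Łojasiewicz inequality applies. The following theorem supplies the missing scale.

**Theorem 9** *Let $f$ satisfy (2) and let $\mathbf x_0\in\mathbb R^d$. There are $\theta\in(0,1)$ and $c>0$ such that, near $(\mathbf x_0,0)$,*

$$\|\nabla g(\mathbf x;\sigma)\|+|\dot g(\mathbf x;\sigma)|\ \ge\ c\,|g(\mathbf x;\sigma)-f(\mathbf x_0)|^{\theta}.\tag{4}$$

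By the argument of Łojasiewicz (1984), a trajectory of the joint gradient flow that stays in a compact subset of $\mathbb R^d\times[-\sigma_{\max},\sigma_{\max}]$ therefore has finite length. Inequality (4) is also the geometric hypothesis in the convergence theory of discrete descent methods (Attouch, Bolte, and Svaiter 2013).

### 3.8 Local Analyticity Is Not Enough

A gradient flow converges as soon as the objective is analytic near one of its accumulation points. Continuation behaves differently.

**Proposition 10** *For small $\beta>0$, let $f(x,y)\triangleq y^2$ when $|y|\le1$, and otherwise let*

$$f(x,y)\triangleq y^2+\beta\,e^{-1/(y^2-1)}\big(x-\sin\log(1-y^{-2})\big)^2 .$$

*Then $f$ is $C^\infty$, grows at most quadratically, and is analytic off the lines $y=\pm1$. For each $\sigma>0$, $g(\,\cdot\,;\sigma)$ has exactly one stationary point $(x(\sigma),0)$, and it is a nondegenerate global minimizer. Moreover, $x(\sigma)\to0$ as $\sigma\to\infty$, while*

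$$x(\sigma)=\sin\log(\sqrt2\,\sigma)+o(1)\qquad\text{as }\sigma\to0.$$

This path has no endpoint, although $f$ equals the polynomial $y^2$ within distance one of it.

## 4 Conclusion & Future Works

We showed that Gaussian continuation has an endpoint for real-analytic objectives, however degenerate their minimizers are. The path approaches it according to a power law, and the homotopy satisfies a gradient inequality there. Analyticity near the path alone does not ensure convergence.

Our exponents depend on $f$, and the proofs give no estimates for them. Bounds for specific model classes would turn Corollary 8 into an explicit schedule. The case of piecewise polynomial objectives, such as the losses of ReLU networks, is also left open.

# SUPPLEMENTARY APPENDIX

## A Classical Tools

**(T1) Phragmén–Lindelöf.** A bounded function that is holomorphic on an open half-plane and continuous on its closure is bounded by its supremum on the boundary.

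**(T2) Cylindrical decomposition** (Bochnak, Coste, and Roy 1998, Theorem 2.3.1). Given finitely many real polynomials in $(\mathbf c,y)$, monic in $y$, the $\mathbf c$-space has a finite partition into semialgebraic sets with the following property. Over each part, the distinct real roots in $y$ of the family are continuous functions $\xi_1(\mathbf c)<\dots<\xi_l(\mathbf c)$, and each polynomial has constant sign (positive, negative or zero) on the graph of each $\xi_i$.

**(T3) Resolution of singularities** (Hironaka, in the form due to Temkin; see de Fernex and Mustață 2009, Theorem 2.1). For a nonzero ideal $I$ of $A=\mathbb R[[z_1,\dots,z_n]]$, there is a proper birational morphism $X\to\operatorname{Spec}A$ with $X$ regular, such that $I\mathcal O_X$ is generated near each point by a monomial in regular parameters.

**(T4) Integral dependence** (Huneke and Swanson 2006, Section 6.8). Let $I$ be an ideal of a domain $A$. Suppose $u\in A$ lies in $IV$ for every valuation ring $V$ between $A$ and its fraction field. Then $u^k\in\sum_{j=1}^ku^{k-j}I^j$ for some $k\ge1$.

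**(T5) Completion** (Matsumura 1986, Sections 7 and 8). Every ideal of a Noetherian local ring is the contraction of its extension to the completion.

## B Proofs

Two observations are used repeatedly. First, as $|\lambda|\to\infty$ in $\Lambda_m$, every power of $1/\kappa$ is $o(|\lambda|)$, and every power of $|\lambda|$ is $o(e^{\epsilon\operatorname{Re}\lambda})$ for each $\epsilon>0$. Second, $L_{R'}\tilde H-L_R\tilde H=O(e_R)$ for $R'>R$. It therefore suffices to verify (3) for $R\ge1$ with error $O(e_{cR})$, where $c>0$ is fixed. In particular, powers of $|\lambda|$ and $1/\kappa$ in the error are harmless.

**Proof of Lemma 1.** The function $t$ has symbol $(0,1)$, and a convergent series $H_0$ has symbol $(H_0,0)$. Sums and linear substitutions are immediate. Define the product of symbols by

$$\tilde H\tilde F\triangleq(H_0F_0,\ H_0F_1+F_0H_1+H_1*F_1),\qquad (H_1*F_1)(\mathbf x,r)\triangleq\int_0^rH_1(\mathbf x,s)F_1(\mathbf x,r-s)\,ds,$$

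where the integral is along the segment from $0$ to $r$. This is a symbol because the $\delta$-neighborhood of $[0,R]$ is convex. The difference $L_R\tilde H\cdot L_R\tilde F-L_R(\tilde H\tilde F)$ is the integral of a bounded function times $e^{-\lambda(r+s)}$ over $\{r,s\le R,\ r+s>R\}$, so it is $O(e_R)$. Since truncated transforms are bounded, $HF$ is admissible.

Cauchy's estimate bounds an $\mathbf x$-derivative of the error in (3) on $\mathcal D_{2m}$ at the cost of a factor $O(\kappa^{-m})$. This gives closure under differentiation. Finally, integration by parts gives

$$\lambda(L_R\tilde H-H_0)=H_1(\mathbf x,0)+\int_0^R\partial_rH_1\,e^{-\lambda r}\,dr-H_1(\mathbf x,R)e^{-\lambda R}.$$

Hence $(H-H_0)/t$ is admissible with the stated symbol, and in particular is bounded. □

**Proof of Lemma 2.** Translation preserves (2), with a larger constant. Adding a dummy variable does not change $g$, so we may assume that $d$ is even. Put $K(\mathbf u)\triangleq(\lambda/\pi)^{d/2}e^{-\lambda\,\mathbf u^T\mathbf u}$. Then $g=\int f(\mathbf u)K(\mathbf u-\mathbf x)\,d\mathbf u$ is holomorphic on $\mathcal D_m$ for large $m$.

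For real $\mathbf u$ with $\|\mathbf u\|\ge1$ and complex $\mathbf z$ with $\|\mathbf z\|\le\kappa/6$,

$$|\lambda|\,|2\mathbf u^T\mathbf z+\mathbf z^T\mathbf z|\le3|\lambda|\|\mathbf z\|\|\mathbf u\|^2\le\tfrac12\|\mathbf u\|^2\operatorname{Re}\lambda,$$

and therefore

$$|K(\mathbf u+\mathbf z)|\le|\lambda|^{d/2}e^{-\|\mathbf u\|^2\operatorname{Re}\lambda/2}.\tag{5}$$

Fix $R\ge1$, and let $\mathcal B$ be the closed real ball of radius $\sqrt R$. By (2) and (5), the integral outside $\mathcal B$ is $O(e_{R/4})$ on $\mathcal D_m$ for large $m$.

The function $f$ extends holomorphically to a complex neighborhood of $\mathcal B$. After increasing $m$, we may thus define

$$I(s)\triangleq\int_{\mathcal B}f(\mathbf u+s\mathbf x)\,K(\mathbf u+(s-1)\mathbf x)\,d\mathbf u,\qquad0\le s\le1.$$

The $s$-derivative of the integrand equals $\mathbf x^T\nabla_{\mathbf u}$ applied to the integrand. By the divergence theorem, $I'(s)$ is an integral over $\partial\mathcal B$, which is $O(e_{R/4})$ by (5). Hence $g=I(1)+O(e_{R/4})$.

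In polar coordinates,

$$t^{d/2}I(1)=\frac1{\Gamma(d/2)}\int_0^Rr^{d/2-1}M(\mathbf x,r)\,e^{-\lambda r}\,dr,$$

where $M(\mathbf x,\rho^2)$ is the mean of $f(\mathbf x+\rho\boldsymbol\omega)$ over real unit vectors $\boldsymbol\omega$. This mean is even in $\rho$ and holomorphic near $\{\mathbf 0\}\times[-\sqrt R,\sqrt R]$. So $M$ is holomorphic near $\{\mathbf 0\}\times[0,R]$, for every $R$.

It follows that $t^{d/2}g$ is admissible, with symbol $(0,r^{d/2-1}M/\Gamma(d/2))$. Because of the factor $r^{d/2-1}$, Lemma 1 allows $d/2$ successive divisions by $t$. □

**Proof of Lemma 3.** If $\tilde H\ne0$, then $H_0$ or some $\partial_r^jH_1(\,\cdot\,,0)$ is nonzero, and repeated use of Lemma 1 gives the claim. It remains to show that $\tilde H=0$ forces $H=0$.

Suppose $\tilde H=0$ and $H$ is holomorphic on $\mathcal D_m$. Let $a(\lambda)$ be any Taylor coefficient of $H$ at $\mathbf x=\mathbf 0$. It is holomorphic on the connected set $\Lambda_m$. By (3) and Cauchy's estimate, $a=O(e_R)$ as $|\lambda|\to\infty$ in $\Lambda_m$, for every $R$.

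Define $\psi(z)\triangleq z+2z/\log z$ on $\operatorname{Re}z\ge b$, with $b$ large. For $z=|z|e^{i\phi}$,

$$\operatorname{Re}\frac z{\log z}=\frac{|z|(\cos\phi\,\log|z|+\phi\sin\phi)}{|\log z|^2}\ge\frac{|z|}{|\log z|^2},$$

since $\cos\phi+\phi\sin\phi\ge1$ for $|\phi|\le\pi/2$. Thus $\operatorname{Re}\psi\ge\operatorname{Re}z+2|z|/|\log z|^2$. As $\psi(z)/z\to1$ uniformly at infinity, $\psi$ maps the half-plane into $\Lambda_m$ once $b$ is large.

For every $R$, the function $a(\psi(z))e^{R(z-b)}$ is bounded on the half-plane. On the boundary it is at most $\sup|a\circ\psi|$, which is finite and independent of $R$. By (T1),

$$|a(\psi(z))|\le e^{-R(\operatorname{Re}z-b)}\sup|a\circ\psi|.$$

Letting $R\to\infty$ shows that $a$ vanishes on an open set, and hence on $\Lambda_m$. All Taylor coefficients of $H$ vanish, so $H=0$. □

**Proof of Lemma 4.** Rescale so that $F_0(\mathbf 0,y)=y^k+O(y^{k+1})$. We use the contraction argument of Grauert and Remmert (1971). For $0<\rho\le1$, let $\mathcal A_\rho$ be the Banach algebra of power series with norm

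$$\Big\|\sum c_{\alpha j}\mathbf x'^{\alpha}y^j\Big\|_\rho\triangleq\sum|c_{\alpha j}|\,\rho^{(k+1)|\alpha|+j}.$$

This norm bounds the function on $\|\mathbf x\|<\rho^{k+1}$. It is at most $2^n$ times the supremum on the polydisc of radius $2\rho$. Also, $\|F_0-y^k\|_\rho=O(\rho^{k+1})$.

Suppose $\|\Phi-y^k\|_\rho<\rho^k/2$. Then every $E\in\mathcal A_\rho$ has a unique representation in $\mathcal A_\rho$ of the form $E=Q\Phi+P$ with $\deg_yP<k$, and

$$\|Q\|_\rho\le2\rho^{-k}\|E\|_\rho,\qquad\|P\|_\rho\le2\|E\|_\rho.\tag{6}$$

Indeed, the operator $T$ that takes the quotient by $y^k$ has norm at most $\rho^{-k}$, and $Q$ is the fixed point of the contraction $Q\mapsto T(E+(y^k-\Phi)Q)$.

*Dividing the functions.* Take $\rho=\kappa^m/m$ with $m$ large. By Lemma 1, for all large $\lambda\in\Lambda_m$,

$$\|F-y^k\|_\rho\le O(\rho^{k+1})+O(1/|\lambda|)<\rho^k/2.\tag{7}$$

For each such $\lambda$ we obtain $H=QF+P$. By uniqueness, $Q$ and $P$ do not depend on which valid radius is used. Locally in $\lambda$ the radius can be held fixed, and the iteration converges uniformly. So $Q$ and $P$ are holomorphic on some $\mathcal D_{m'}$. They are real at real points.

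*Dividing the symbols.* Fix $R$. Choose $\delta$ and a small constant $\rho$ such that $\|F_0-y^k\|_\rho<\rho^k/2$ and $H_0\in\mathcal A_\rho$, and such that $H_1,F_1$ are bounded holomorphic maps from $\{\operatorname{dist}(r,[0,R])<\delta\}$ into $\mathcal A_\rho$. Let $T_0$ be the bounded operator that takes the quotient by $F_0$. Put $Q_0\triangleq T_0H_0$ and $P_0\triangleq H_0-Q_0F_0$. Solve the Volterra equation

$$Q_1=T_0(H_1-Q_0F_1-Q_1*F_1)$$

by iteration from zero. The increments are bounded by $B(B|r|)^j/j!$, $j=0,1,\dots$, for a constant $B$. Thus the iteration converges on the whole neighborhood of $[0,R]$.

The germs of the iterates do not depend on $R$ or $\rho$, so $\tilde Q\triangleq(Q_0,Q_1)$ is a symbol. So is $\tilde P\triangleq(P_0,\ H_1-Q_0F_1-Q_1*F_1-Q_1F_0)$. Both components of $\tilde P$ have degree less than $k$ in $y$, and $\tilde H=\tilde Q\tilde F+\tilde P$.

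*Comparing the two.* By (3) and the product estimate in Lemma 1,

$$E\triangleq H-F\,L_R\tilde Q-L_R\tilde P=O(e_R)$$

on some $\mathcal D_m$. On the other hand, $E=(Q-L_R\tilde Q)F+(P-L_R\tilde P)$. Take $\rho=\kappa^m/m$ with a larger $m$, so that all these functions lie in $\mathcal A_\rho$ and (7) holds for large $\lambda$. By uniqueness and (6), both $Q-L_R\tilde Q$ and $P-L_R\tilde P$ are $O(\rho^{-k}e_R)$ on $\|\mathbf x\|<\rho^{k+1}$. Hence $Q$ and $P$ are admissible. The coefficients of $P$ lie in $\mathcal R_{n-1}$ by Lemma 1.

*Consequences.* Taking $k=0$ and $H=1$ shows that $F$ is a unit whenever $F_0(\mathbf 0)\ne0$. This also holds for $n=0$, by adding a dummy variable. For general $k$, divide $y^k$ to get $y^k-P=QF$. Letting $t\to0$ at $\mathbf x'=\mathbf 0$ and comparing orders in $y$ gives $P_0(\mathbf 0,y)=0$ and $Q_0(\mathbf 0)=1$. Thus $y^k-P$ is distinguished and $Q$ is a unit. □

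**Proof of Lemma 5.** By Lemmas 1 and 3, each nonzero element of $\mathcal R_0$ is holomorphic and equals $t^j(c+O(|t|))$, with $c\neq0$, on a small sector $\{|\arg t|<\pi/4,\ 0<|t|<t_0\}$. So $\mathcal R_0$ is a domain, and the same description holds in its fraction field, with $j\in\mathbb Z$.

Let $\Pi$ be the squarefree part, over this field, of a monic polynomial that annihilates $u$. Its discriminant has no zeros on a small sector. The roots of $\Pi$ are therefore distinct holomorphic functions there, and by continuity $u$ is the restriction of one of them.

If this root is not identically zero, remove any zero root from $\Pi$ and use its Newton polygon. For each edge of slope $-q$, substitute $u=t^qw$ and divide by the lowest power of $t$. The resulting polynomial converges to the edge polynomial as $t\to0$, uniformly in the sector. By Rouché's theorem, the nonzero roots of the edge polynomials account for all roots of $\Pi$.

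Since the sector is connected, $u=t^q(c+o(1))$ uniformly for a single pair $(q,c)$. Cauchy's estimate gives the formula for $du/dt$. Finally, $q\ge0$ because the roots of a monic polynomial with bounded coefficients are bounded. □

**Proof of Proposition 6.** We use induction on $n$. For $n=0$, every element of $\mathcal R_0$ has constant sign for small $t$ by Lemma 3, which is the claim.

Let $n\ge1$. Discard the defining functions that are zero, and remove the factors $t^j$ from the others by Lemma 3. After a rotation, all of them satisfy the hypothesis of Lemma 4. Units have constant sign near the origin. After shrinking $\epsilon$, the set $\mathcal S$ is thus described on $\{\|\mathbf x\|<\epsilon,\ t<\epsilon\}$ by the signs of distinguished polynomials $W_1,\dots,W_s$.

Put $W\triangleq y\prod_iW_i$. Enlarge the family by the distinguished polynomials

$$W,\qquad\partial_yW/\deg W,\qquad W(\mathbf x',y+t,t),\qquad W(\mathbf x',y-t,t).$$

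For fixed $(\mathbf x',t)$, each component of $\{y:W\ne0\}$ contains a root of the enlarged family. For bounded components this is Rolle's theorem, and the shifts handle the two unbounded ones. Choose $\epsilon'<\epsilon/2$ so that all roots have modulus below $\epsilon/2$ when $\|\mathbf x'\|<\epsilon'$ and $t<\epsilon'$.

Apply (T2), treating the coefficients of the family as the variables $\mathbf c$. The parts pull back to sign sets $\mathcal C_j$ in $(\mathbf x',t)$. Over each $\mathcal C_j$ the real roots are continuous functions $\xi_l(\mathbf x',t)$. In the chosen neighborhood, each of their graphs is contained in $\mathcal S$ or disjoint from it.

Apply the induction hypothesis to each $\mathcal C_j$, with $\epsilon'$. For every resulting branch $\boldsymbol\gamma'$ and every root graph over $\mathcal C_j$ contained in $\mathcal S$, take

$$\boldsymbol\gamma(t)\triangleq\big(\boldsymbol\gamma'(t),\ \xi_l(\boldsymbol\gamma'(t),t)\big).$$

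This curve is continuous. Its last coordinate is a root of one fixed distinguished polynomial $V$ of the family, whose coefficients are integral along $\boldsymbol\gamma'$. Hence that coordinate tends to zero and is integral. For any $H\in\mathcal R_n$, division by $V$ expresses $H(\boldsymbol\gamma(t),t)$ as a polynomial in this coordinate with integral coefficients. So $\boldsymbol\gamma$ is a branch.

Finally, let $(\mathbf x',y)\in\mathcal S_t$, with $(\mathbf x',y,t)$ close enough to the origin. By moving $y$ within its component of $\{W\neq0\}$ if necessary, we reach a root graph without changing the sign of any $W_i$. This graph lies over some $\mathcal C_j$ and is contained in $\mathcal S$. Lifting to it the path given by the induction hypothesis joins the point to one of the branches, within $\|\mathbf x\|<\epsilon$. □

**Proof of Theorem 7.** (i) By Lemmas 1 and 2, $\{\nabla g=\mathbf 0\}$ is a sign set around every point of $\mathcal K$. Apply Proposition 6 at each point and take a finite subcover. Along each resulting curve, the coordinates, the value of $g$ and the Hessian entries are integral. So are the ordered eigenvalues, being continuous roots of the characteristic polynomial. By Lemma 5, with $t=2\sigma^2$, the curves are regular.

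(ii) Let $\mathcal K$ contain the run, and put $v_i(\sigma)\triangleq g(\boldsymbol\gamma_i(\sigma);\sigma)$. Apply Lemma 5 to differences of coordinates and of values. After removing duplicates and decreasing $\sigma_0$, no two curves meet at a common scale in $(0,\sigma_0)$, and any two $v_i$ are identical or strictly ordered on that interval.

A path of stationary points that starts at an isolated one is constant. So for $\sigma<\sigma_0$, the point $\mathbf x(\sigma)$ equals some $\boldsymbol\gamma_i(\sigma)$, and the index is constant between jumps. Each jump moves to a strictly lower $v_i$, which can happen only finitely often. There are also finitely many jumps in $[\sigma_0,\sigma_{\max}]$ by the definition of a run.

(iii) Coercivity of $f$ makes $g$ coercive uniformly for small $\sigma$. The sets $\mathcal M(\sigma)\triangleq\arg\min g(\,\cdot\,;\sigma)$ are therefore nonempty and lie in a fixed compact $\mathcal K$. By Sard's theorem, $g(\,\cdot\,;\sigma)$ is constant on any path of its stationary points. Thus $v(\sigma)\triangleq\min g(\,\cdot\,;\sigma)$ is the lowest of the $v_i$, and is integral.

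Let $\mathcal M_0$ be the compact set of limits of sequences $\mathbf x_k\in\mathcal M(\sigma_k)$ with $\sigma_k\to0$. It lies in $\arg\min f$, since $g\to f$ locally uniformly. Apply Proposition 6 at any $\mathbf x_0\in\mathcal M_0$. Some regular curve $\boldsymbol\gamma$ ending at $\mathbf x_0$ then has an integral value function that equals $v$ at infinitely many $\sigma_k$. By Lemma 5, the two agree for all small $\sigma$, so $\boldsymbol\gamma(\sigma)\in\mathcal M(\sigma)$.

Hence $\operatorname{dist}(\,\cdot\,,\mathcal M(\sigma))\to0$ on $\mathcal M_0$, and the convergence is uniform because these functions are 1-Lipschitz. Conversely, compactness of $\mathcal K$ shows that $\mathcal M(\sigma)$ eventually lies in any neighborhood of $\mathcal M_0$. □

**Proof of Corollary 8.** By Theorem 7, the least eigenvalue along the run is at least $c\sigma^p$ for small $\sigma$, with some $c,p>0$. Let $L$ bound the second and third spatial derivatives of $g$ near $(\mathbf x(0),0)$. Take $a<1/(2p)$ and $\eta\le1/L$. Put $\mu_k\triangleq c\sigma_k^p$ and $\epsilon_k\triangleq\|\mathbf x_k-\mathbf x(\sigma_k)\|$.

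If $\epsilon_k\le\mu_k/(2L)$, the Hessian has spectrum in $[\mu_k/2,L]$ on the segment from $\mathbf x_k$ to $\mathbf x(\sigma_k)$. By (1), $\|\mathbf x(\sigma_{k+1})-\mathbf x(\sigma_k)\|=O(1/k)$. Therefore,

$$\epsilon_{k+1}\le\Big(1-\frac{\eta\mu_k}2\Big)\frac{\mu_k}{2L}+O(1/k)\le\frac{\mu_{k+1}}{2L}$$

for large $k$, since $\mu_k-\mu_{k+1}=O(1/k)$ and $k\mu_k^2\to\infty$. By induction, $\epsilon_k\to0$. □

**Proof of Theorem 9.** Take $\mathbf x_0$ as the origin. We prove an algebraic form of (4) for the Taylor series of $g$, and transfer it to $g$ by (T5).

*The rings $\mathcal R_n$ are Noetherian.* By Lemma 3, a nonzero ideal has the form $t^jI$, where $I$ is an ideal containing some $F$ with $F_0\not\equiv0$. If $n=0$, then $F$ is a unit. Otherwise, after a rotation, Lemma 4 makes $\mathcal R_n/(F)$ a finite module over $\mathcal R_{n-1}$. By induction on $n$, the ideal $I$ is finitely generated.

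*Passing to Taylor series.* Let $\mathcal T\triangleq\mathcal R_d+\sigma\mathcal R_d$, viewed as a ring of bounded real germs on $\sigma>0$. It is finite over $\mathcal R_d$, hence Noetherian. By Lemma 1, each of its elements is a constant modulo the ideal $\mathfrak n\triangleq(x_1,\dots,x_d,\sigma)$. If this constant is nonzero for $H+\sigma F$, then $H^2-\sigma^2F^2$ is a unit, and so is $H+\sigma F$. Thus $\mathcal T$ is local.

Modulo $\mathfrak n^k$, each element is a polynomial of degree less than $k$. That polynomial is unique, because elements of $\mathfrak n^k$ are $O(\|(\mathbf x,\sigma)\|^k)$. So the completion of $\mathcal T$ is $A\triangleq\mathbb R[[\mathbf x,\sigma]]$, and the completion map is Taylor expansion.

Let $G\triangleq g-f(\mathbf 0)$, and let $J\subseteq\mathcal T$ be generated by the entries of $\nabla g$ and by $\dot g=\sigma\Delta g$. Since $g$ is smooth up to $\sigma=0$, the ideal $JA$ is generated by the formal partial derivatives of $G$. If $G=0$ in $A$, then $G=0$ by (T5) and there is nothing to prove.

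*The formal inequality.* We follow the resolution argument of Bierstone and Milman (2004). Apply (T3) to the ideal $GJA$. Near a closed point of $X$, unique factorization shows that $G$ is a unit times a monomial $\mathbf w^\alpha$ in regular parameters, and that $J\mathcal O_X$ is generated by a monomial $\mathbf w^\nu$. The point lies over the origin, so $\alpha\ne0$, and its completed local ring is $\mathbb R[[\mathbf w]]$ or $\mathbb C[[\mathbf w]]$.

By the chain rule, $\mathbf w^\nu$ divides each $\partial G/\partial w_i$. When $\alpha_i>0$, this derivative is a unit times $\mathbf w^\alpha/w_i$. Hence $\nu_i\le\alpha_i-1$ when $\alpha_i>0$, and $\nu_i=0$ otherwise. It follows that $(N+1)\nu\le N\alpha$ for all $N\ge\max_i\alpha_i$.

Finitely many such neighborhoods cover $X$, so $G^N\in J^{N+1}\mathcal O_X$ for some $N$. By the valuative criterion of properness, $G^N\in J^{N+1}V$ for every valuation ring $V$ as in (T4). Therefore, for some $k$,

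$$G^{Nk}\in\sum_{j=1}^kG^{N(k-j)}J^{(N+1)j}A.$$

*Returning to functions.* By (T5), the same membership holds in $\mathcal T$, whose elements are bounded. With $D\triangleq\|\nabla g\|+|\dot g|$, we get $|G|^{Nk}\le B\sum_{j=1}^k|G|^{N(k-j)}D^{(N+1)j}$ near the origin, for a constant $B$. This forces $|G|^N=O(D^{N+1})$, which is (4) with $\theta=N/(N+1)$. The inequality extends to $\sigma\le0$ by continuity and evenness. □

**Proof of Proposition 10.** For $j=0,1,2$, put $b_j(y)\triangleq e^{-1/(y^2-1)}\big(\sin\log(1-y^{-2})\big)^j$ when $|y|>1$, and $b_j(y)\triangleq0$ otherwise. These functions are even, smooth and bounded by one, and their second derivatives are bounded. This gives the stated properties of $f$. With $B_j\triangleq b_j\star k_\sigma$,

$$g(x,y;\sigma)=y^2+\sigma^2+\beta\big[(x^2+\sigma^2)B_0(y)-2xB_1(y)+B_2(y)\big].$$

Since $B_0>0$ and $|B_1|\le B_0$, this is strictly convex in $x$, with minimizer $B_1(y)/B_0(y)\in[-1,1]$.

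We have $|B_j''|\le\sup|b_j''|$ and $\sigma^2|B_0''|\le\sigma^2\|k_\sigma''\|_1\le2$. For small $\beta$, it follows that $g_{yy}\ge1$ whenever $|x|\le1$, uniformly in $y$ and $\sigma$. As $g$ is even in $y$, its only stationary point is $(x(\sigma),0)$, with $x(\sigma)=B_1(0)/B_0(0)$. Minimizing in $x$, then in $y$, then in $x$ again leads from any point to this one, so it is the global minimizer. There $g_{xy}=0$, so the Hessian is positive definite.

Since $b_0\to1$ and $b_1\to0$ at infinity, $x(\sigma)\to0$ as $\sigma\to\infty$. For small $\sigma$, substitute $y^2-1=u/\sqrt\lambda$. Then $x(\sigma)$ is the mean of $\sin\log\frac{u}{\sqrt\lambda+u}$ under the probability density on $u>0$ proportional to

$$e^{-\sqrt\lambda\,(u+1/u)}\,(1+u/\sqrt\lambda)^{-1/2}.$$

As $\lambda\to\infty$, this density concentrates at $u=1$, the unique minimizer of $u+1/u$. Therefore $x(\sigma)=\sin\log\lambda^{-1/2}+o(1)$, and $\lambda^{-1/2}=\sqrt2\,\sigma$. □
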